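# Learning and Forgetting in the Hawkes Counter Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hawkes counter model is a spiking network that learns categories by exponentially weighted aggregation of its inputs. Its known guarantees rest on the limit of a long learning phase. We ask whether training can last too long, and show that it can. Take two random categories with $p$ objects in all, described by $n$ binary features. One presentation of each object suffices to learn of the order of $n/\log n$ objects, but only about $\log_2 n$ can be retained under continued training. In between, the network learns every object and then forgets, although the task never changes. We compute the forgetting time. For $\log n\ll p\le n^{1-\varepsilon}$, it is proportional to $(\sqrt{2\log n}-\sqrt{\log p})^2$ when $p\le\sqrt n$, and to $\log(n/p)$ when $p\ge\sqrt n$. For polynomial $p$, we also obtain the exact capacity and the forgetting curve, which is deterministic above $\sqrt n$ and random below. Finally, we prove that every expert aggregation algorithm with sublinear regret has the same long-run capacity $\log_2 n$.

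**Keywords:** Spiking neural network, Hawkes process, Expert aggregation, Storage capacity, Random energy model

**MSC Classification:** 68T05, 60G55, 60F10, 82B44

## 1 Introduction

A model of learning should describe the whole effect of practice on behavior, including what happens once a task has been mastered. If the same objects keep being shown with the same correct feedback, one expects the answers to stay correct.

Jaffard et al. (2025) introduced the Hawkes counter model to connect evidence accumulation with synaptic learning. Input neurons encode features, and output neurons race to a threshold. Each output neuron treats its inputs as experts and weights them by the Exponentially Weighted Average algorithm (EWA; Cesa-Bianchi and Lugosi, 2006). This rule comes from Jaffard et al. (2024a), who derived from its regret bound a guarantee on the average separation between output firing rates. It was extended to hidden layers by Jaffard et al. (2024b).

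In these works, correct answers on *every* object are obtained through the limit of the weights, which is carried by the best experts. The limit is assumed to solve the task, or is shown to do so for categories defined by suitable features. This leaves open how often it solves the task, and what the network knows on the way there.

The classical way to measure what a rule can store is to give it random patterns (Cover, 1965). With linear Hebbian synapses, the scale $n/(2\log n)$ goes back to McEliece et al. (1987). Synapses that are a nonlinear function of the Hebbian sum were studied by Sompolinsky (1986), who found that the nonlinearity acts as extra noise; see also Mazza (1997). EWA gives synapses of this kind, but its nonlinearity steepens without bound during training. In statistical learning, Freund et al. (2004) gave an example where an exponentially weighted vote is always right while its best voter is not.

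Exponential weights on independent scores also form the random energy model of Derrida (1981). Its Gaussian, stable and frozen regimes were analyzed by Bovier et al. (2002) and Ben Arous et al. (2005). They have since been used for associative memories (Lucibello and Mézard, 2024; Alemanno, 2026) and kernel estimators (Biroli and Mézard, 2024), where the weights are placed on data points. We borrow this division into three regimes. Here the weights are placed on features, and must classify all the objects on which they were trained.

The present work determines when the Hawkes counter model knows two random categories. We locate the time at which it forgets them (Theorem 3.1), and obtain exact capacities and error curves on both sides of a transition at $p=\sqrt n$ (Theorems 3.2 and 3.3). These results include the spiking noise of the learning phase. They prove correct categorization for up to order $n/\log n$ objects, whereas the assumption of the earlier guarantee fails beyond $\log_2 n$. We then show that small regret is itself the cause of forgetting (Theorem 4.1). To our knowledge, neither the forgetting time nor this obstruction has been studied before.

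Section 2 recalls the model and Section 3 analyzes it. Section 4 treats arbitrary aggregation algorithms, and Section 5 gives a ten-object example. Appendix A lists the notation and Appendix B contains the proofs.

## 2 Hawkes counter model with random categories

### 2.1 Framework

A set $\mathcal O$ of $p$ object natures is split into two categories $j\in\{+,-\}$ of size $p/2$. The set $I$ of features has size $n$. Each nature has each feature with probability $1/2$, independently. The learning phase consists of $K$ *epochs*, in each of which every nature is shown once, so its length is $M=Kp$.

Throughout, $n\to\infty$ and $p\to\infty$ with $\log p=O(\log n)$. We write $L=\log n$ and $\ell=\log p$, and call the load *polynomial* if $\liminf \ell/L>0$. An event holds *with high probability* (w.h.p.) if its probability tends to one. The symbol $\Box$ stands for a positive constant independent of $n$ and $K$, which may differ between occurrences. The standard normal distribution function is $\Phi$.

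### 2.2 The model

The model is that of Jaffard et al. (2025), with the binary code used in their experiment.

**Neuronal activity.** When nature $o$ is shown, input neuron $i$ emits a Poisson process $\Pi^i$. Its intensity $\gamma^i_o$ equals $\gamma$ if $o$ has feature $i$, and $0$ otherwise. Given the features, these processes are independent across neurons and presentations. Output neuron $j$ has conditional intensity
$$\sum_{i\in I} w^{i\to j}\int_0^t g(t-s)\,d\Pi^i_s ,$$
where $g\ge0$, $0<\|g\|_1<\infty$, and $w^j=(w^{i\to j})_{i\in I}$ is a probability vector. The answer is given by the first output neuron whose spike count reaches $\theta$, if this happens before time $T$.

**Learning rule.** Suppose the $m$th object belongs to category $j_m$, and neuron $i$ emits $\Pi^i_m$ spikes during the minimal presentation time $T_{\min}$. Its gain for neuron $j$ is $g^{i\to j}_m=2jj_m\Pi^i_m/T_{\min}$. The weights after learning are
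$$w^{i\to j}\propto\exp\Big(\eta\sum_{m=1}^M g^{i\to j}_m\Big),\qquad \eta=\frac{\eta_0}{\sqrt M}. \tag{1}$$
The gains do not depend on the weights. The families (1) for $K=1,2,\dots$ can therefore be read as successive states of one network with learning rate $\eta_0/\sqrt m$.

We will use the parameters
$$b^2=\eta_0^2\gamma^2K,\qquad v=\frac{2\eta_0^2\gamma}{T_{\min}},\qquad \sigma^2=b^2+v,\qquad \beta=\frac{b}{\sqrt p}.$$
The exponent in (1) has variance $\sigma^2$. The part $b^2$ comes from the features and grows with training, and the part $v$ comes from the spikes.

**Assumption 2.1.** There are constants $b_0,v_0>0$ such that $b\ge b_0$ and $v\le v_0$.

This assumption is in force whenever (1) is used. It holds for all $K\ge1$ if $\eta_0$, $\gamma$ and $T_{\min}$ are fixed.

### 2.3 Margins and choices

**Definition 2.2.** Let $\bar\lambda^j_o=\sum_i w^{i\to j}\gamma^i_o$. The *margin* of a nature $o\in j$ is
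$$\Delta_o=\frac2\gamma\big(\bar\lambda^j_o-\bar\lambda^{-j}_o\big)\in[-2,2].$$
The weights *know the categories* if all margins are positive. A nature is *misclassified* if its margin is negative, and $\mathcal E$ denotes the proportion of misclassified natures.

The sign of the margin decides the race when the threshold is high. Let $\mathbb G(t)=\int_0^t\int_0^s g(x)\,dx\,ds$.

**Proposition 2.3.** *Fix the weights and a nature $o$ with $\Delta_o\neq0$, and suppose $(\bar\lambda^+_o+\bar\lambda^-_o)\mathbb G(T)>2\theta$. With probability at least*
$$1-\frac{32(1+\|g\|_1)}{\theta\Delta_o^2},$$
*the network answers before $T$, correctly if $\Delta_o>0$ and wrongly if $\Delta_o<0$.*

## 3 Mathematical analysis

### 3.1 Forgetting time

The function $h(x)=x\tanh x-\log\cosh x$ increases from $0$ to $\log2$ on $[0,\infty)$. For $p>\log_2n$, define $\beta_c>0$ by $p\,h(\beta_c)=\log n$. Also set
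$$s_*(\rho)=\begin{cases}1-\sqrt{\rho/2},&0\le\rho\le1/2,\\ \sqrt{(1-\rho)/2},&1/2\le\rho<1.\end{cases}$$

**Theorem 3.1.** *Fix $\eta_0,\gamma,T_{\min}>0$ and $\varepsilon\in(0,1)$.*

1. *If $p\le(1-\varepsilon)\log_2n$, then for any sequence $K=K_n\ge1$ the network knows the categories w.h.p.*

*Suppose now that $p\ge(1+\varepsilon)\log_2n$ and $\log p/\log n\to\rho\in[0,1)$, and let*
$$K_*=\frac{s_*(\rho)^2\,p\,\beta_c^2}{\eta_0^2\gamma^2}.$$

2. *W.h.p., the network knows the categories after every epoch $K\le(1-\varepsilon)K_*$. Moreover, $\Delta_o=(2+o(1))\tanh\beta$ uniformly over these $K$ and all $o$.*
3. *For any sequence $K\ge(1+\varepsilon)K_*$, some nature is misclassified w.h.p. If $p/\log n\to\infty$, then $\mathcal E\ge 1/4-o_{\mathbb P}(1)$. If $\rho=0$, then $\min_o\Delta_o\to-2$ in probability.*

Thus the first epoch at which the categories are no longer known is $(1+o_{\mathbb P}(1))K_*$. When $p/\log n\to\infty$, we have $p\beta_c^2\sim2\log n$, so that
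$$\eta_0^2\gamma^2K_*\sim\begin{cases}\big(\sqrt{2\log n}-\sqrt{\log p}\big)^2,&\rho\le1/2,\\[2pt] \log(n/p),&\rho\ge1/2.\end{cases} \tag{2}$$

Before $K_*$, the margins give no warning: they are nearly equal, and their common value increases with training. After $K_*$, too few features carry the weight for their mistakes to cancel. A margin of $-2$ means that the correct neuron is silent while the wrong one fires at the maximal rate.

Item 2 may be compared with Theorem 3.5 of Jaffard et al. (2025). That result assumes that the limit weights know the categories, and requires $T_{\min}$ to be at least of order $p^2n^2$. Here $T_{\min}$ is any constant, and the limit weights do not know the categories (Section 4).

### 3.2 Forgetting curve for many objects

The first regime runs from the start of training up to $b^2\approx\frac12\log n$. It contains the forgetting time when $\rho>1/2$.

**Theorem 3.2.** *Suppose the load is polynomial and $\limsup b^2/\log n<1/2$. Let*
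$$Q=\frac np\,\frac{b^2}{\sinh(b^2+v)}.$$

1. *The difference $\mathcal E-\Phi(-\sqrt Q)$ tends to $0$ in probability.*
2. *Let $\varepsilon>0$. W.h.p., the network knows the categories if $Q\ge(2+\varepsilon)\log p$, and misclassifies some nature if $Q\le(2-\varepsilon)\log p$.*

For fixed $b$ and $v$, the capacity is therefore
$$(1+o(1))\,\frac{b^2}{\sinh(b^2+v)}\,\frac{n}{2\log n}.$$
In this case the prefactor is the one suggested by Sompolinsky's signal-to-noise argument. As a function of training, it increases until $b^2=\tanh(b^2+v)$ and then decays exponentially.

The theorem also gives a remedy. Fix $b$, $\gamma$ and $T_{\min}$, and use the learning rate $\eta=b\sqrt p/(\gamma M)$. Then $v=2b^2/(\gamma T_{\min}K)$, and the capacity remains of order $n/\log n$ however long training lasts.

### 3.3 Forgetting curve for fewer objects

When $0<\rho<1/2$, forgetting happens later and the Gaussian description fails. Define $x_n$ by $2n\Phi(-x_n)=1$, and put
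$$\omega=\frac1n\exp\Big(\sigma x_n-\frac{\sigma^2}2\Big),\qquad z=\frac{2\beta}{\omega}.$$
The number $\omega$ is the size of the largest weights. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $\mathbb R_+$, and let $(e_k)$ be independent symmetric signs, independent of $\Gamma$.

**Theorem 3.3.** *Suppose the load is polynomial and $s_n:=b/\sqrt{2\log n}\to s\in(1/2,1)$.*

1. *If $z\to z_0\in[0,\infty)$, then $\mathcal E$ converges in distribution to*
$$\mathbb P\Big(\sum_{k\ge1}e_k\Gamma_k^{-s}>z_0\ \Big|\ \Gamma\Big).$$
2. *Let $\varepsilon>0$ and*
$$C_s=\int_0^\infty x^{-1/s}\tanh x\,dx,\qquad z_*=(C_s/s)^s(1-s)^{s-1}.$$
*W.h.p., the network knows the categories if $z\ge(1+\varepsilon)z_*(\log p)^{1-s_n}$, and misclassifies some nature if $z\le(1-\varepsilon)z_*(\log p)^{1-s_n}$.*

For $z_0>0$, the limit in item 1 is not a constant. Its mean is the tail of a symmetric stable law, hence less than $1/2$, while its value approaches $1/2$ as $\Gamma_1\to0$. So two arbitrarily large networks with the same parameters, trained on independent tasks, have different forgetting curves. Every single weight still tends to zero, but the fluctuations of the margins come from the few largest ones.

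Near $K_*$, with the parameters of Theorem 3.1, each epoch divides $Q$ or $z$ by an asymptotically constant factor. In both regimes, the network therefore goes from no error to nearly chance level within $O(\log\log n)$ epochs, after being right for order $\log n$ epochs.

## 4 Other expert aggregation algorithms

Jaffard et al. (2024a) allow EWA to be replaced by any algorithm with small regret. We show that no such replacement prevents forgetting.

Let $d^{i\to j}$ be the feature discrepancy, that is, the mean of $\gamma^i_o$ over $o\in j$ minus its mean over the other category. For an arbitrary weight family $w$, put
$$D(w)=\frac12\sum_{j}\sum_{i}w^{i\to j}d^{i\to j}=\frac{\gamma}{2p}\sum_o\Delta_o,\qquad D^*=\max_wD(w).$$
This is the average separation between the two output rates.

**Theorem 4.1.** *Let $\varepsilon>0$. W.h.p. on the features, the following holds for all weight families $w$ simultaneously.*

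1. *If $p\le(1-\varepsilon)\log_2n$ and $D(w)>D^*-\gamma/p$, then $w$ knows the categories.*
2. *If $p\ge(1+\varepsilon)\log_2n$ and $D(w)>D^*-\gamma/p$, then $w$ misclassifies some nature.*
3. *If $\log p/\log n\to\rho\in(0,1)$ and $D(w)\ge(\sqrt{1-\rho}+\varepsilon)D^*$, then $\mathcal E\ge1/4-\varepsilon$.*

*The constant $\sqrt{1-\rho}$ is optimal: in case 3, w.h.p. some $w$ with $D(w)\ge(\sqrt{1-\rho}-\varepsilon)D^*$ knows the categories.*

The limit weights of Jaffard et al. (2025) are uniform on $I^j=\arg\max_id^{i\to j}$, so they attain $D^*$. Their margin assumption thus holds w.h.p. in case 1 and fails w.h.p. in case 2.

Now fix the features and draw the presented natures independently and uniformly. Keep the gains of Section 2.2, and let the weights $w_m$ be chosen in any way before the $m$th object is drawn. The expected regret, averaged over the two output neurons, is
$$\mathcal R_M=\frac12\sum_j\mathbb E\Big[\max_i\sum_{m\le M}g^{i\to j}_m-\sum_{m\le M}\sum_iw_m^{i\to j}g_m^{i\to j}\Big].$$

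**Corollary 4.2.** *On the event of Theorem 4.1, the following bounds hold for every algorithm and every $M$.*

1. *In case 1, the expected number of rounds $m\le M$ at which $w_m$ does not know the categories is at most $p\mathcal R_M/\gamma$.*
2. *In case 2, the expected number at which it does know them is at most $p\mathcal R_M/\gamma$.*
3. *In case 3, with $\varepsilon<1-\sqrt{1-\rho}$, the expected number at which $\mathcal E<1/4-\varepsilon$ is at most $\mathcal R_M/[(1-\sqrt{1-\rho}-\varepsilon)D^*]$.*

*Proof.* Given the past, $g^{i\to j}_m$ has mean $d^{i\to j}$. The mean of a maximum is at least the maximum of the means, so
$$\mathcal R_M\ge\sum_{m\le M}\mathbb E[D^*-D(w_m)].$$
All the differences are nonnegative, and Theorem 4.1 bounds them from below on the rounds being counted. ∎

Hence, above $(1+\varepsilon)\log_2n$ objects, an algorithm with $\mathcal R_M=o(M)$ knows the categories during a vanishing proportion of the rounds. Small regret for these gains rewards the average margin, and the average can only approach its maximum if some margins are negative.

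## 5 An example with rockets

Forgetting does not require a large network. The rockets in the experiment of Jaffard et al. (2025) have four binary characteristics, coded by eight input neurons. Write a rocket as $x\in\{\pm\}^4$, and let its category be the majority sign of $x_1,x_2,x_3$. Train on the following ten rockets.

| Category | Rockets |
|---|---|
| $+$ | $({+}{+}{+}{+})$, $({+}{+}{+}{-})$, $({+}{+}{-}{+})$, $({+}{-}{+}{+})$, $({-}{+}{+}{+})$ |
| $-$ | $({-}{-}{-}{-})$, $({-}{-}{-}{+})$, $({-}{-}{+}{-})$, $({-}{+}{-}{-})$, $({-}{-}{+}{+})$ |

In the limit $T_{\min}\to\infty$, the margin of a rocket $x$ of category $j$ is a positive multiple of
$$j\,(x_1\sinh8\beta+x_2\sinh6\beta+x_3\sinh4\beta+x_4\sinh4\beta),\qquad \beta=\eta_0\gamma\sqrt M/10 .$$
This is positive for all $\beta>0$ for nine of the rockets. For $({-}{+}{+}{+})$, it equals $-(y^3-y^2-4y+1)\sinh2\beta$ with $y=2\cosh2\beta$, and it changes sign once, at $\beta\approx0.333$. For a small enough learning rate, the network first knows all ten rockets and then loses this one for good.

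## 6 Conclusion

On random categories, the Hawkes counter model can learn exponentially more objects than it can keep. We computed the time at which it loses them and described the loss on both sides of $p=\sqrt n$. We also showed that the long-run capacity $\log_2n$ is shared by all algorithms with sublinear regret for the same gains.

Our results concern two balanced categories and independent fair binary features. For $\rho=0$ and $\rho=1/2$, we obtain the forgetting time to first order but not the forgetting curve. On the experimental side, Section 5 suggests a direct test of the learning rule: continue the feedback well past the learning criterion, and check whether errors return on the predicted rocket.

## Appendix A Table of notations

| Notation | Description |
|---|---|
| $n,\ p,\ K$ | numbers of features, natures and epochs |
| $L,\ \ell$ | $\log n$ and $\log p$ |
| $b^2,\ v,\ \sigma^2$ | feature, spike and total variance of the exponent in (1) |
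| $\beta,\ \beta_c$ | $b/\sqrt p$, and the solution of $p\,h(\beta_c)=L$ |
| $\Delta_o,\ \mathcal E$ | margin, and proportion of misclassified natures |
| $D(w),\ D^*$ | average separation and its maximum |
| $\xi^i_o,\ S_i$ | vote of feature $i$ on nature $o$, and its sum over $o$ |
| $H_i,\ Z^\pm$ | exponent of $w^{i\to+}$, and normalizing sums |
| $u_i$ | $w^{i\to+}-w^{i\to-}$ |

## Appendix B Proofs

### B.1 Preliminary lemmas

Besides the inequalities of Hoeffding and Berry–Esseen, we use the following results.

- **(T1)** For independent centered variables and $q\in[1,2]$, $\mathbb E|\sum X_i|^q\le2\sum\mathbb E|X_i|^q$ (von Bahr and Esseen, 1965).
- **(T2)** A uniform permutation of a fixed vector is negatively associated. This property is preserved under independent unions and under increasing functions of disjoint sets of coordinates (Joag-Dev and Proschan, 1983).
- **(T3)** For i.i.d. centered variables with variance $1$ and $\mathbb Ee^{|X_1|}\le C$,
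$$\mathbb P(X_1+\dots+X_k>x\sqrt k)=\Phi(-x)\big(1+O((1+x^3)/\sqrt k)\big)$$
for $0\le x\le\Box k^{1/6}$, with constants depending only on $C$ (Cramér's theorem; Chen et al., 2013, equation (1.1)).
- **(T4)** If $\ell^{-1}\log\mathbb Ee^{t\ell X_n}$ converges on $\mathbb R$ to a finite differentiable function, then $X_n$ satisfies the large deviation principle with speed $\ell$. The rate is the Legendre transform of that function (Gärtner–Ellis; Dembo and Zeitouni, 1998).
- **(T5)** Let $X_1,\dots,X_p$ be i.i.d., let $e_o$ be independent signs, and let $\phi$ be $C$-Lipschitz with $\phi(0)=0$. Over any class of functions $f$,
$$\mathbb E\sup_f\Big|\sum_o\big[\phi(f(X_o))-\mathbb E\phi(f(X_o))\big]\Big|\le4C\,\mathbb E\sup_f\Big|\sum_oe_of(X_o)\Big|$$
(symmetrization and contraction; Ledoux and Talagrand, 1991).

For $o\in j$, write $\gamma^i_o=\gamma(1+j\xi^i_o)/2$. The $\xi^i_o$ are independent symmetric signs. Let $S_i=\sum_o\xi^i_o$, let $a_i^j$ be the mean of $\xi^i_o$ over $o\in j$, and let $u=w^+-w^-$. Since $\sum_iu_i=0$,
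$$\Delta_o=\sum_iu_i\xi^i_o,\qquad d^{i\to\pm}=\pm\gamma S_i/p .$$

Let $A_i^j$ be the number of natures of category $j$ having feature $i$. Set $\kappa=\gamma KT_{\min}$ and $c=2\eta/T_{\min}$. Then (1) reads
$$w^{i\to\pm}=e^{\pm H_i}/Z^\pm,\qquad Z^\pm=\sum_ie^{\pm H_i}.$$
Given the features, $H_i/c$ is the difference of two independent Poisson variables with means $\kappa A_i^+$ and $\kappa A_i^-$. The $H_i$ are i.i.d. and symmetric, with variance $\sigma^2$. Moreover,
$$\beta=\frac{\kappa c}2,\qquad v=\frac{p\kappa c^2}2,\qquad c=\frac v{b\sqrt p}\le\frac{\Box}{\sqrt p},\qquad\kappa=\frac{2b^2}v\ge\Box . \tag{3}$$

We also note that $h'(x)=x/\cosh^2x$, so $h(x)\le x^2/2$. If $p\ge(1+\varepsilon)\log_2n$, then $\beta_c$ is bounded. It follows that, for each fixed positive $t\ne1$,
$$2L\le p\beta_c^2\le\Box L,\qquad|p\,h(t\beta_c)-L|\ge\Box L . \tag{4}$$

**Lemma B.1.** *Uniformly for $|t|\le2$,*
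$$\psi(t):=\log\mathbb Ee^{tH_1}=p\log\cosh(t\beta)+vt^2/2+O(p^{-1/2}).$$
*Under the probability with density $e^{tH_1-\psi(t)}$, the signs $\xi^1_o$ are independent, with means $\tanh(t\beta)(1+O(p^{-1/2}))$. Finally, for large $n$, the variable $R_i=H_i-\beta S_i$ satisfies $\mathbb E[e^{\pm R_i}\mid\xi]\le e^{2v}$.*

*Proof.* Put $\beta_\pm=\pm\kappa(e^{\pm tc}-1)/2$. The Poisson generating function gives
$$\mathbb E[e^{tH_1}\mid\xi]=\exp\Big(\beta_+\sum_{o\in+}(\xi^1_o+1)+\beta_-\sum_{o\in-}(\xi^1_o-1)\Big).$$
So the tilted signs are independent with means $\tanh\beta_\pm$, and
$$\psi(t)=\tfrac p2\big(\beta_+-\beta_-+\log\cosh\beta_++\log\cosh\beta_-\big).$$
By (3), $\beta_\pm=t\beta\pm vt^2/(2p)+O(c/p)$. The first two derivatives of $\log\cosh$ are bounded, which gives the expansion of $\psi$. Also $\beta_\pm=t\beta(1+O(c))$, which gives the means by concavity of $\tanh$ on $\mathbb R_+$. Lastly, since $A_i^\pm\le p/2$,
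$$\mathbb E[e^{\pm R_i}\mid\xi]\le e^{p\kappa(\cosh c-1)}\le e^{2v}.\qquad∎$$

Let $\mathcal G=\sigma(A_i^+,A_i^-,H_i:i\in I)$, so that $u$ is $\mathcal G$-measurable. For $o\in j$, put
$$\mu^j=\sum_iu_ia_i^j,\qquad\pi^j=\mathbb P(\Delta_o<0\mid\mathcal G).$$

**Lemma B.2.** *Given $\mathcal G$ and for $o\in j$, the signs $(\xi^i_o)_{i\in I}$ are independent with means $a_i^j$. Furthermore,*
$$\operatorname{Var}(p\mathcal E\mid\mathcal G)\le\mathbb E[p\mathcal E\mid\mathcal G]=p(\pi^++\pi^-)/2 .$$

*Proof.* The law of $H_i$ given the features depends only on $A_i^\pm$. Given $\mathcal G$, the blocks $(\xi^i_o)_{o\in j}$ are therefore independent uniform permutations of fixed vectors, and so are the blocks $(u_i\xi^i_o)_{o\in j}$. By (T2), the margins are negatively associated. The events $\{\Delta_o<0\}$ thus have nonpositive covariances. ∎

For $q\in(1,2]$, define
$$r_q=\exp\int_1^q\frac{p\,h(t\beta)-L}{t^2}\,dt .$$
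Let $\chi(s)=1/2-s^2$ for $s\le1/2$, and $\chi(s)=(1-s)^2$ for $1/2\le s\le1$. This function is decreasing, and $\chi(s_*(\rho))=\rho/2$. From $h(x)\le x^2/2$ we get, for $0<s<1$,
$$b\le s\sqrt{2L}\quad\Longrightarrow\quad r_q\le n^{-\chi(s)}\ \text{ with }q=\min(2,1/s). \tag{5}$$

**Lemma B.3.** *Let $x>0$ satisfy $xr_q\le1/2$. With probability at least $1-\Box/x$, for both values of $j$,*
$$\Big|\frac{Z^j}{ne^{\psi(1)}}-1\Big|\le xr_q,\qquad\|w^j\|_2\le2xr_q,\qquad\Big|\frac{\mu^j}{2\tanh\beta}-1\Big|\le\Box(xr_q+p^{-1/2}).$$

*Proof.* Fix a sign and let $Y_i=e^{\pm H_i-\psi(1)}$, which has mean $1$. The derivative of $t^{-1}\log\cosh(t\beta)$ is $h(t\beta)/t^2$. By Lemma B.1,
$$\mathbb EY_i^q=e^{\psi(q)-q\psi(1)}\le\Box n^{q-1}r_q^q .$$
The same lemma gives $\mathbb E[Y_ia_i^j]=\pm\tanh\beta\,(1+O(p^{-1/2}))$. Under the tilt with $t=\pm q$, the second moment of $a_i^j$ is at most $\Box\tanh^2\beta+2/p$. This is at most $\Box\tanh^2\beta$, because $\beta\ge b_0/\sqrt p$. Hence
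$$\mathbb E|Y_ia_i^j|^q\le\Box n^{q-1}(r_q\tanh\beta)^q .$$
By (T1) and the inequality $\|\cdot\|_2\le\|\cdot\|_q$, each of the variables
$$\frac1n\sum_iY_i-1,\qquad\frac1n\Big(\sum_iY_i^2\Big)^{1/2},\qquad\frac1{n\tanh\beta}\sum_i\big(Y_ia_i^j-\mathbb E[Y_ia_i^j]\big)$$
has $L^q$ norm at most $\Box r_q$. Apply Markov's inequality and use $w^{i\to\pm}=Y_i/\sum_kY_k$. ∎

In the settings of Theorems 3.2 and 3.3, Lemma B.1 gives $\psi(t)=\sigma^2t^2/2+O(n^{-\delta})$ for some $\delta>0$. After decreasing $\delta$, (5) and Lemma B.3 yield
$$Z^\pm=ne^{\sigma^2/2}\big(1+O_{\mathbb P}(n^{-\delta})\big),\qquad\mu^\pm=2\beta(1+o_{\mathbb P}(1)),\qquad\max_{i,j}|a_i^j|=o_{\mathbb P}(1), \tag{6}$$
where the last estimate follows from Hoeffding's inequality. We will also use the identity
$$\|u\|_2^2=\|w^+\|_2^2+\|w^-\|_2^2-\frac{2n}{Z^+Z^-}. \tag{7}$$
By the Cauchy–Schwarz inequality, the subtracted term is at most $2/n$.

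**Lemma B.4.** *In the setting of Theorem 3.2,*
$$\|u\|_2^2=(4+o_{\mathbb P}(1))\,n^{-1}\sinh\sigma^2,$$
*and w.h.p. $\|u\|_\infty\le n^{-\delta}\|u\|_2$ for some $\delta>0$.*

*Proof.* Doubling $\eta_0$ replaces $(H_i,b,v)$ by $(2H_i,2b,4v)$, and $2b\le s\sqrt{2L}$ for some $s<1$. So (5) and Lemma B.3 apply to the doubled model. They show that $\sum_ie^{\pm2H_i}=(1+o_{\mathbb P}(1))ne^{2\sigma^2}$, and that w.h.p. no term exceeds $n^{-3\delta}$ times this sum, for some $\delta>0$.

Together with (6), this gives $\|w^\pm\|_2^2=(1+o_{\mathbb P}(1))e^{\sigma^2}/n$ and $\|w^\pm\|_\infty^2\le n^{-3\delta}\|w^\pm\|_2^2$. The subtracted term in (7) is $(2+o_{\mathbb P}(1))e^{-\sigma^2}/n$. Both claims follow, since $\sigma\ge b_0$. ∎

**Lemma B.5.** *In the setting of Theorem 3.3, the decreasing rearrangement of $(|u_i|/\omega)_i$ converges in distribution to $(\Gamma_k^{-s})_{k\ge1}$ in the space of square-summable sequences. Moreover, for each $t>0$,*
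$$\frac1\ell\sum_i\log\cosh\Big(\frac{t\ell^{s_n}u_i}{\omega}\Big)\longrightarrow C_st^{1/s}\quad\text{in probability.}$$

*Proof.* **Tails.** Pair each nature of one category with a nature of the other. Then $H_1/\beta$ is a sum of $p/2$ i.i.d. symmetric variables $X$ of variance at least $2$. They satisfy $\mathbb Ee^{|X|}\le\exp(2\kappa(e^{2/\kappa}-1))\le\Box$. By (T3),
$$\mathbb P(|H_1|>\sigma x)\sim2\Phi(-x)\quad\text{uniformly for }0\le x\le2x_n .$$
In particular, $\max_i|H_i|\le2\sigma x_n$ w.h.p. Define
$$V_i=e^{|H_i|-\sigma x_n}\mathbb 1_{\{|H_i|\le2\sigma x_n\}},\qquad\nu_n=\frac{\Phi'(x_n)}{\sigma\,\Phi(-x_n)}.$$
The usual Gaussian tail estimates give $\nu_ns_n=1+O(\log L/L)$, so $\nu_n\to1/s\in(1,2)$. The second derivative of $x\mapsto\log\Phi(-x)$ lies in $[-1,0]$. Expanding this function at $x_n$, we obtain for large $n$
$$n\mathbb P(V_1>y)\le2y^{-\nu_n}\ \text{ for all }y>0,\qquad n\mathbb P(V_1>y)\sim y^{-\nu_n}\ \text{ if }|\log y|=o(\sqrt L). \tag{8}$$

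**The two limits for $V$.** By (8) and the Poisson limit theorem, the ordered $V_i$ converge to $(\Gamma_k^{-s})$ in finite-dimensional distributions. The convergence also holds in the Euclidean norm, because $n\mathbb E[V_1^2\mathbb 1_{\{V_1\le y\}}]\le\Box y^{2-\nu_n}$.

Let $t_n=t\ell^{s_n}$, so that $t_n^{\nu_n}\sim t^{1/s}\ell$. By (8) and dominated convergence,
$$n\,\mathbb E\log\cosh(t_nV_1)=\int_0^\infty\tanh x\ n\mathbb P(t_nV_1>x)\,dx\sim C_st^{1/s}\ell .$$
For $1<q<1/s$, the same calculation gives $n\mathbb E(\log\cosh(t_nV_1))^q\le\Box\ell$. By (T1), the sum $\sum_i\log\cosh(t_nV_i)$ differs from its mean by $O_{\mathbb P}(\ell^{1/q})=o_{\mathbb P}(\ell)$.

**Passage to $u$.** If $j$ is the sign of $H_i$, then $\big||u_i|-e^{|H_i|}/Z^j\big|\le1/Z^{-j}$. Using (6) and $\sigma x_n\sim2sL$, we get
$$\big\||u|/\omega-V\big\|_2\le O_{\mathbb P}(n^{-\delta})\|V\|_2+O_{\mathbb P}\big(\sqrt n\,e^{-\sigma x_n}\big)=O_{\mathbb P}(n^{-\delta'})$$
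for some $\delta'>0$. This transfers the first limit. It also transfers the second, because $\sqrt{\log\cosh}$ is $1$-Lipschitz, and hence so is $x\mapsto(\sum_i\log\cosh x_i)^{1/2}$ for the Euclidean norm. ∎

**Lemma B.6.** *Suppose $p\ge(1+\varepsilon)\log_2n$, and let $\alpha>0$. There are an integer $k$, independent of $n$, and random disjoint sets $B^+,B^-\subset I$ of size $k$ such that, for large $n$ and with probability at least $1-\alpha$:*

1. *$I^\pm\subset B^\pm$;*
2. *some nature $o$ has $\xi^i_o=-1$ for all $i\in B^+$ and $\xi^i_o=1$ for all $i\in B^-$;*
3. *if $\beta\ge(1+\varepsilon)\beta_c$, then $w^\pm$ gives mass at least $1-\alpha$ to $B^\pm$.*

*Proof.* Let $y_l=(1+l\varepsilon/4)\beta_c$ for $l=1,\dots,4$. Chernoff's bound gives $\mathbb P(S_1\ge p\tanh y_1)\le e^{-p\,h(y_1)}$. By (4), the event $\Omega=\{\max_i|S_i|\le p\tanh y_1\}$ holds w.h.p.

**A tail ratio.** Let $f(x)=\mathbb P(S_1=x)$ and $F(x)=\mathbb P(S_1\ge x)$, for $x$ in the support of $S_1$. If $x+2\le p\tanh y_2$, then
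$$\frac{f(x+2)}{f(x)}=\frac{p-x}{p+x+2}\ge e^{-2y_2}.$$
Put $l_0=\lfloor p(\tanh y_2-\tanh y_1)/2\rfloor$. By (4), $l_0y_2\to\infty$. For $x\le p\tanh y_1$, summing a geometric series gives
$$F(x+2)\ge f(x)\,\frac{1-e^{-2l_0y_2}}{e^{2y_2}-1}.$$
By convexity, $(e^{2y_3}-1)/(e^{2y_2}-1)\ge y_3/y_2$, which is a constant greater than $1$. So for large $n$,
$$F(x)\le e^{2y_3}F(x+2)\qquad\text{whenever }x\le p\tanh y_1 . \tag{9}$$

**Ranking the features.** Introduce i.i.d. uniform variables $U_i$ by drawing $U_i$ uniformly in $(F(S_i+2),F(S_i)]$. Rank the features by increasing $U_i$, so that $S_{(1)}\ge S_{(2)}\ge\cdots$. Let $B^+$ consist of the first $k$ features and $B^-$ of the last $k$. On $\Omega$, (9) gives
$$\frac{U_{(r)}}{U_{(1)}}\le\frac{F(S_{(r)})}{F(S_{(1)}+2)}\le e^{y_3(S_{(1)}-S_{(r)}+2)}.$$
The ratio $U_{(1)}/U_{(r)}$ is distributed as the minimum of $r-1$ uniform variables. With $q=y_4/y_3>1$, we deduce
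$$\mathbb E\big[e^{y_4(S_{(r)}-S_{(1)})}\mathbb 1_\Omega\big]\le\Box r^{-q}. \tag{10}$$
Taking $r=k+1$ shows that $\mathbb P(I^+\not\subset B^+,\Omega)\le\Box k^{-q}$. If $\beta\ge y_4$, then
$$w^{(r)\to+}\le e^{H_{(r)}-H_{(1)}}\le e^{y_4(S_{(r)}-S_{(1)})}e^{R_{(r)}-R_{(1)}}.$$
By (10) and Lemma B.1, the expected mass of $w^+$ outside $B^+$ on $\Omega$ is at most $\Box k^{1-q}$. The same bounds hold for $B^-$ by symmetry. A large fixed $k$ therefore gives items 1 and 3 with probability at least $1-\alpha/2$.

**A nature with the wrong votes.** Given $(U_i)$, the rows $(\xi^i_o)_{o\in\mathcal O}$ are independent uniform permutations of fixed vectors. On $\Omega$, each nature has the pattern of item 2 with probability at least $((1-\tanh y_1)/2)^{2k}$, which is bounded away from zero. These events have nonpositive covariances, as in sampling without replacement. By Chebyshev's inequality, one of them occurs with probability $1-O(1/p)$. ∎

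The next lemma applies to arbitrary weight families, including those that depend on the features.

**Lemma B.7.** *If $\varrho_n\sqrt{p/L}\to\infty$, then*
$$\inf\{\mathcal E(w):\|w^+-w^-\|_2\ge\varrho_n\}\ge1/4-o_{\mathbb P}(1).$$

*Proof.* Let $x$ be a deterministic unit vector and $X=\sum_ix_i\xi^i_o$. We claim that $\mathbb P(|X|<1/6)\le1/2$. If some $|x_i|\ge1/6$, at most one value of $\xi^i_o$ puts $X$ in $(-1/6,1/6)$ when the other signs are fixed. Otherwise, the Berry–Esseen inequality with constant $1$ bounds the probability by $1/(3\sqrt{2\pi})+1/3<1/2$. By symmetry, $\mathbb P(X\le-1/6)\ge1/4$.

Let $\phi(t)=\min(1,\max(-6t,0))$. Then $\mathbb E\phi(X)\ge1/4$ and $\phi\le\mathbb 1_{(-\infty,0)}$. For the weights in the statement, $x=u/\|u\|_2$ satisfies $\|x\|_1\le2/\varrho_n$. Taking the supremum over all such unit vectors, (T5) gives
$$\mathbb E\sup_x\Big|\frac1p\sum_o\phi\Big(\sum_ix_i\xi^i_o\Big)-\mathbb E\phi(X)\Big|\le\frac{48}{\varrho_np}\,\mathbb E\max_i|S_i|\le\frac{\Box}{\varrho_n}\sqrt{\frac Lp}\to0 .\qquad∎$$

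**Lemma B.8.** *Assume the last two estimates in (6). Let $s\in[1/2,1)$, $C>0$ and a deterministic sequence $\Sigma>0$ be such that, for all $t>0$,*
$$\frac1\ell\sum_i\log\cosh(t\ell u_i/\Sigma)\to Ct^{1/s}\quad\text{in probability.}$$
*Put $z_*=(C/s)^s(1-s)^{s-1}$. W.h.p., the network knows the categories if $2\beta\ge(1+\varepsilon)z_*\Sigma$, and misclassifies some nature if $2\beta\le(1-\varepsilon)z_*\Sigma$.*

*Proof.* For a sign $\xi$ of mean $\tanh y$, the function $t\mapsto\log\mathbb Ee^{t(\xi-\tanh y)}$ vanishes at $0$ together with its derivative. Its second derivative is $\cosh^{-2}(t+y)$. It therefore lies between $e^{-2|y|}\log\cosh t$ and $e^{2|y|}\log\cosh t$. By Lemma B.2 and (6), for $o\in j$ and $t\in\mathbb R$,
$$\frac1\ell\log\mathbb E\big[e^{t\ell(\Delta_o-\mu^j)/\Sigma}\mid\mathcal G\big]\to C|t|^{1/s}\quad\text{in probability.}$$
Every subsequence has a further subsequence along which this holds almost surely for all rational $t$, hence for all $t$ by convexity. Applying (T4) along such subsequences gives, for $y>0$,
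$$\frac1\ell\log\mathbb P(\Delta_o-\mu^j\le-y\Sigma\mid\mathcal G)\to-\sup_{t>0}(ty-Ct^{1/s})\quad\text{in probability.}$$
The supremum is strictly increasing in $y$, and equals $1$ at $y=\inf_{t>0}(1+Ct^{1/s})/t=z_*$.

Recall that $\mu^j=2\beta(1+o_{\mathbb P}(1))$. In the first case, there is $\delta>0$ such that $\mathbb P(\Delta_o\le0\mid\mathcal G)\le p^{-1-\delta}$ w.h.p., and a union bound concludes. In the second case, $\pi^j\ge p^{-1+\delta}$ w.h.p. Lemma B.2 and Chebyshev's inequality then give $\mathcal E>0$ w.h.p. ∎

### B.2 Proof of Proposition 2.3

Let $N^j_t$ be the spike count of neuron $j$, with mean $\bar\lambda^j_o\mathbb G(t)$. Given the inputs, it is a Poisson variable with parameter $\sum_iw^{i\to j}\int_0^tG(t-s)\,d\Pi^i_s$, where $G(x)=\int_0^xg$. Since $w^{i\to j}G\le\|g\|_1$,
$$\operatorname{Var}N^j_t\le(1+\|g\|_1)\,\mathbb EN^j_t .$$
Choose $t<T$ with $(\bar\lambda^+_o+\bar\lambda^-_o)\mathbb G(t)=2\theta$. As $\bar\lambda^\pm_o\le\gamma$, the two means lie on opposite sides of $\theta$, at distance at least $\theta|\Delta_o|/4$. By Chebyshev's inequality, with the stated probability only the neuron with the larger mean has reached $\theta$ at time $t$. ∎

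### B.3 Proof of Theorem 3.1

**Items 1 and 2.** We first find fixed $q\in(1,2]$ and $\delta>0$ such that, for large $n$ and uniformly over the values of $K$ concerned,
$$r_q\le n^{-3\delta}p^{-1/2}. \tag{11}$$

- In item 1, $h\le\log2$ gives $r_2\le n^{-\varepsilon/2}$, and $p\le\log_2n$.
- In item 2 with $\rho=0$, we have $\beta\le\sqrt{1-\varepsilon}\,\beta_c$. Choose $q$ with $q\sqrt{1-\varepsilon}<1$. Then (4) gives $r_q\le n^{-\Box}$, and $p=n^{o(1)}$.
- In item 2 with $\rho>0$, we have $p\beta_c^2\sim2L$, so $b\le s\sqrt{2L}$ for some fixed $s<s_*(\rho)$. Apply (5), noting that $\chi(s)>\rho/2$.

Use Lemma B.3 with $x=n^\delta$. Outside an event of probability $\Box n^{-\delta}$, we have $\mu^j=(2+o(1))\tanh\beta$ and $\|u\|_2\le4n^{-2\delta}p^{-1/2}$. By Lemma B.2 and Hoeffding's inequality, outside a further event of probability $2p\exp(-n^{2\delta}/2)$, every $o\in j$ satisfies
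$$|\Delta_o-\mu^j|\le n^\delta\|u\|_2\le4n^{-\delta}p^{-1/2}=o(\tanh\beta).$$
This proves item 1. Item 2 follows by a union bound over the epochs, since $K_*=O(L)$ by (4).

**Item 3 with $\rho=0$.** Here $\beta\ge(1+\varepsilon/3)\beta_c$. Apply Lemma B.6 with $\varepsilon/3$ and any $\alpha<1/2$. On its event, the nature given by its second item has $\Delta_o\le-2+4\alpha$. As $\alpha$ is arbitrary, $\min_o\Delta_o\to-2$ in probability.

On the same event, $\sum_{i\in B^+}u_i\ge1-2\alpha$, so $\|u\|_2\ge(1-2\alpha)/\sqrt k$. If $p/L\to\infty$, Lemma B.7 gives the bound on $\mathcal E$.

**Item 3 with $\rho>0$.** Choose $s\neq1/2$ with
$$s_*(\rho)<s<\min\big(1,\sqrt{1+\varepsilon}\,s_*(\rho)\big).$$
By (4), $t=s\sqrt{2L}/b\le1$. Let $\tilde w$ be the weights obtained from the same spikes with $\eta_0$ replaced by $t\eta_0$, and let $\tilde u=\tilde w^+-\tilde w^-$. The new parameters $(s\sqrt{2L},t^2v)$ satisfy Assumption 2.1. By Lemma B.4 if $s<1/2$, and Lemma B.5 if $s>1/2$,
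$$\|\tilde u\|_2=n^{-\chi(s)+o_{\mathbb P}(1)}.$$

Let $Z(x)=\sum_ie^{\pm xH_i}$. Since $\log Z$ is convex, $Z(2x)/Z(x)^2$ is nondecreasing for $x\ge0$. Hence $\|w^\pm\|_2\ge\|\tilde w^\pm\|_2$, and (7) gives
$$\|u\|_2^2\ge\|\tilde u\|_2^2-2/n .$$
As $\chi(s)<\rho/2<1/2$, there is $\delta>0$ such that $\|u\|_2\ge n^\delta p^{-1/2}$ w.h.p. Lemma B.7 concludes. ∎

### B.4 Proof of Theorem 3.2

By Lemma B.2, (6) and Lemma B.4, the conditional mean and variance of $\Delta_o$ given $\mathcal G$ are
$$2\beta(1+o_{\mathbb P}(1))\qquad\text{and}\qquad(4+o_{\mathbb P}(1))\,n^{-1}\sinh\sigma^2 .$$
Since $\|u\|_\infty/\|u\|_2\to0$ in probability, the Berry–Esseen inequality gives
$$\pi^j=\Phi\big(-\sqrt Q\,(1+o_{\mathbb P}(1))\big)+o_{\mathbb P}(1)=\Phi(-\sqrt Q)+o_{\mathbb P}(1).$$
The conditional variance of $\mathcal E$ is at most $1/p$, which proves item 1.

For item 2, take $\Sigma^2=4\ell n^{-1}\sinh\sigma^2$. By Lemma B.4, $\ell\|u\|_\infty/\Sigma\to0$ in probability. The hypothesis of Lemma B.8 therefore holds with $s=C=1/2$. In this case $z_*=\sqrt2$, and $2\beta/\Sigma=\sqrt{Q/\ell}$. ∎

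### B.5 Proof of Theorem 3.3

Work conditionally on $\mathcal G$ and take $o\in j$. Independently for each $i$, couple $\xi^i_o$ with a symmetric sign $e_i$ so that they differ with probability $|a_i^j|/2$. Then
$$\mathbb E\Big[\Big(\frac{\Delta_o-\mu^j}\omega-\sum_i\frac{u_i}\omega e_i\Big)^2\ \Big|\ \mathcal G\Big]\le2\max_i|a_i^j|\ \frac{\|u\|_2^2}{\omega^2}=o_{\mathbb P}(1)$$
by (6) and Lemma B.5.

The law of $\sum_kx_ke_k$ depends continuously on the square-summable sequence $x$. By Lévy's theorem on series of independent discrete variables, it has no atom when infinitely many $x_k$ are nonzero. Since $\mu^j/\omega\to z_0$ in probability, Lemma B.5 and the continuous mapping theorem show that $\pi^+$ and $\pi^-$ converge jointly to the variable in item 1. By Lemma B.2, so does $\mathcal E$.

Item 2 follows from Lemmas B.5 and B.8 with $C=C_s$ and $\Sigma=\omega\ell^{1-s_n}$. ∎

### B.6 Proof of Theorem 4.1

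**Item 1.** With probability at least $1-2\exp(-n2^{-p})$, which tends to one, there are features with $S_i=p$ and with $S_i=-p$. Then $D^*=\gamma$. All margins are at most $2$, so one nonpositive margin forces $D(w)\le\gamma-\gamma/p$.

**Item 2.** By the first two items of Lemma B.6, w.h.p. some nature $o$ has $\xi^i_o=-1$ on $I^+$ and $\xi^i_o=1$ on $I^-$. Let $m^\pm$ be the mass of $w^\pm$ outside $I^\pm$. Distinct values of $S_i$ differ by at least $2$, so
$$D^*-D(w)\ge\frac\gamma p(m^++m^-).$$
The hypothesis gives $m^++m^-<1$. Hence $\Delta_o\le-2+2(m^++m^-)<0$.

**Item 3.** We may take $\varepsilon$ small. Let $X_i=S_i/\sqrt{2pL}$, so that
$$D(w)=\gamma\sqrt{2L/p}\cdot\tfrac12\sum_iu_iX_i .$$
By (T3), $\mathbb P(\pm X_1>x)=n^{-x^2+o(1)}$ for fixed $x>0$. Therefore $\max_i(\pm X_i)\to1$ in probability, and $D^*=(1+o_{\mathbb P}(1))\gamma\sqrt{2L/p}$. For $x<1$, each of the sets $\{i:\pm X_i>x\}$ has size $n^{1-x^2+o_{\mathbb P}(1)}$.

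Take $x=\sqrt{1-\rho}+\varepsilon/3$ and $B=\{i:|X_i|>x\}$. W.h.p., $\max_i|X_i|\le2$ and $|B|\le pn^{-\delta}$ for some $\delta>0$. W.h.p., every $w$ as in item 3 also satisfies
$$x+\frac\varepsilon2\le\frac12\sum_iu_iX_i\le x+\sum_{i\in B}|u_i|\le x+\sqrt{|B|}\,\|u\|_2 .$$
Thus $\|u\|_2\ge\varepsilon n^{\delta/2}/(2\sqrt p)$, and Lemma B.7 applies.

**Optimality.** Take $x=\sqrt{1-\rho}-\varepsilon/2$, and let $w^\pm$ be uniform on $\{i:\pm X_i>x\}$. W.h.p., $D(w)\ge(\sqrt{1-\rho}-\varepsilon)D^*$ and $\|u\|_2\le n^{-\delta}p^{-1/2}$ for some $\delta>0$. Given $(S_i)$, each margin is a sum of independent terms, with mean at least $2x\sqrt{2L/p}$. Hoeffding's inequality and a union bound show that w.h.p. all margins are positive. ∎
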